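\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\tilde{\mathcal L}}
\newcommand{\inn}[1]{\langle #1\rangle}
\newcommand{\les}{\lesssim}
\newcommand{\gtr}{\gtrsim}
\newcommand{\sn}{\mathsf n}
\newcommand{\sd}{\mathsf d}

\title{Exact optima of simple autoencoders:\\ $E_8$, the Leech lattice and equiangular lines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Small autoencoders trained on sparse data tend to arrange their features in regular shapes, but little is known about when such a shape truly minimizes the loss. \citet{BW} bound the optimal loss of a tied autoencoder with activation $t^m$. We ask which weights attain the optimum in their model, leaving the number, lengths and directions of the feature vectors all free. For sufficiently sparse Gaussian features, the unique optimum with $8$ neurons and $m=3$ is the $E_8$ root system, and with $24$ neurons and $m=5$ it is the set of shortest vectors of the Leech lattice. All other features get weight exactly zero. For $m=3$ we determine precisely which feature distributions behave in this way. At larger activation probabilities, every real equiangular tight frame and every Kerdock frame of large enough redundancy is a global optimum on an interval of sparsities, however many further features are available. We close with some open problems.
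\end{abstract}

\section{Introduction}

A network in \emph{superposition} stores more features than it has neurons, along directions that cannot all be orthogonal. In the experiments of \citet{toy} these directions settle into antipodal pairs, pentagons, tetrahedra and other polytopes, and \citet{LLG} observe arrangements resembling equiangular tight frames. Theory accounts for this only in part. \citet{Scherlis} find the optimal allocation of ``capacity'' in a quadratic model, which does not distinguish between equal-norm tight frames of the same size. \citet{Chen} show that regular polygons are critical points of the ReLU model with two neurons in the sparse limit. \citet{Ivanov} derive a tight frame structure from saturation of capacity, and \citet{IJKM} determine when equiangular tight frames recover the support of the input. The survey of \citet{survey} has further references.

\citet{BW} introduced a version of the model with power activations, and found the order of its optimal gain for very sparse inputs. Their lower bound uses an algebraic matrix, which they show to be optimal up to a constant factor. This suggests a question that does not seem to have been raised: \emph{is an algebraic configuration ever the exact global optimum of this model, at positive sparsity?} We show that many are, in sporadic dimensions and in infinite families.

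The configurations that appear are familiar from energy minimization. \citet{CK} prove that they minimize a large class of pair energies among sets of unit vectors of a given size. \citet{Bilyk} prove that tight designs and the $600$-cell minimize certain frame energies among all probability measures on the sphere. Like both papers, we use the linear programming method of \citet{DGS} and \citet{Yudin}. Their theorems do not apply to the autoencoder loss, which couples up to $m+1$ vectors at a time, has terms of both signs, and fixes neither the number of vectors nor their lengths. Most of the work below goes into showing that the loss itself selects the right number and makes the lengths equal.

\section{Model and results}

The model is that of \citet{BW}.
\begin{itemize}
\item The input $x\in\R^n$ has independent coordinates $x_i=\xi_ib_i$, with $\xi_i\sim\mu$ and $b_i\sim\mathrm{Bernoulli}(p)$ independent and $p>0$. The law $\mu\ne\delta_0$ is symmetric, with finite moments $\mu_k$.
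\item The reconstruction is $(W^TWx)^{\odot m}$, where $W\in\R^{d\times n}$, $d\ge2$, and the entrywise power $m=2h+1\ge3$ is odd.
\item The expected squared error is $pn\mu_2-\LL(W)$, where the \emph{gain} is
\[
\LL(W)=2\,\E\inn{x,(W^TWx)^{\odot m}}-\E\|(W^TWx)^{\odot m}\|_2^2 .
\]
\end{itemize}
An \emph{optimizer} is a global maximizer of $\LL$ on $\R^{d\times n}$. One exists, since the subtracted term is homogeneous of higher degree and is positive for $W\ne0$. The gain is unchanged by orthogonal maps of $\R^d$ and by signed permutations of the columns. We therefore call $W$ a \emph{copy} of a set $X$ of unit vectors if, up to these symmetries and one common scale factor, its nonzero columns list $X$.

As a baseline, consider the first order in $p$. Call vectors $w_j$, not all zero, a \emph{weighted design} if $\sum_j\inn{w_j,v}^{2m}$ is a constant multiple of $|v|^{2m}$, and put
\[
D=\frac{d(d+2)\cdots(d+2m-2)}{(2m-1)!!}.
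\]
The first-order objective of \citet{BW} is $2\sum_iB_{ii}^m-\sum_{i,j}B_{ij}^{2m}$, where $B$ is a multiple of $W^TW$. By the inequality of \citet{Sid}, recalled in \eqref{eq:delta} below, it is at most $D$, with equality exactly for suitably scaled weighted designs. For large $n$ these form a huge family, whose members may have as many as $n$ nonzero columns. The first order thus leaves the geometry undecided.

The tie is broken by inputs with two active features. The outcome depends on $\mu$ through the condition
\begin{equation}\tag{M}\label{M}
A_k:=\binom{2m}{2k}\frac{\mu_{2m-2k}}{\mu_{2m}}\ \ge\ B_k:=2\binom{m}{2k}\frac{\mu_{m+1-2k}}{\mu_{m+1}},\qquad 1\le k\le h .
\end{equation}
All these inequalities are strict for the Gaussian, uniform and Rademacher laws. For $m=3$, \eqref{M} reads $\mu_2\mu_6\le\frac52\mu_4^2$, and it holds for every symmetric log-concave law (Lemma \ref{lem:laws}).

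\begin{table}[h]
\centering
\begin{tabular}{cccl}
$d$&$m$&$N=|X|$&$X\cup-X$\\ \hline
$2$&any&$m+1$&regular $(2m+2)$-gon\\
$8$&$3$&$120$&roots of $E_8$\\
$23$&$3$&$2300$&tight $7$-design with $4600$ points\\
$4$&$5$&$60$&vertices of the $600$-cell\\
$24$&$5$&$98280$&shortest vectors of the Leech lattice
\end{tabular}
\caption{Each $X\cup-X$ is a spherical $(2m+1)$-design, so $X$ is a weighted design of unit vectors.}
\label{tab}
\end{table}

\begin{theorem}\label{thm:sparse}
There is a constant $c>0$, depending only on $d,m,\mu$, for which the following hold.
\begin{enumerate}
\item Suppose that \eqref{M} holds strictly, $n\ge\binom{d+2m-1}{2m}$ and $p\le c/n$. Then $\max\LL=(1+O(p))\,pD\mu_{m+1}^2/\mu_{2m}$, and the number of nonzero columns of every optimizer lies between $\binom{d+m-1}{m}$ and $\sum_{k=1}^m\binom{d+2k-1}{2k}$.
\item Suppose that \eqref{M} holds, $(d,m,X)$ is a row of Table \ref{tab}, and $n\ge N$. There is $p_0(n)>0$ such that for $p\le p_0(n)$ every optimizer is a copy of $X$. If \eqref{M} is strict, one may take $p_0(n)=c/n$.
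\item Suppose that $m=3$ and \eqref{M} fails. If $n\ge1/c$ and $p$ is small enough in terms of $n$, then every optimizer has at least $cn$ nonzero columns.
\end{enumerate}
\end{theorem}

Thus $E_8$ is the very sparse optimum for every $n\ge120$ if and only if $\mu_2\mu_6\le\frac52\mu_4^2$. The Laplace law sits exactly on this boundary. The next two results put no upper limit on $n$.

\begin{theorem}\label{thm:e8}
Let $d=8$, $m=3$, $\mu=\mathcal N(0,1)$ and $1/400\le p\le1/300$. For every $n\ge120$, every optimizer is a copy of the $E_8$ configuration, and
\[
\max_W\LL(W)=\frac{192}{5}\cdot\frac{p\,(1+14p)^2}{1+105p+1694p^2}.
\]
\end{theorem}

A set of $N$ unit vectors in $\R^d$ has \emph{redundancy} $\rho=N/d$. It is an \emph{equiangular tight frame} (ETF) if the squared inner products of distinct vectors all equal $\theta=(\rho-1)/(N-1)$. It is a \emph{Kerdock frame} if it consists of $d/2+1$ orthonormal bases, and vectors from different bases have squared inner product $\theta=1/d$. Both occur with unbounded redundancy. There are ETFs with $N=q^3+1$ and $d=q^2-q+1$ for odd prime powers $q$ \citep{Taylor}, and Kerdock frames whenever $d$ is a power of $4$ \citep{CCKS}.

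\begin{theorem}\label{thm:etf}
There are $\rho_0,c>0$, depending only on $m$ and $\mu$, with the following property. To every ETF or Kerdock frame $X$ of redundancy $\rho\ge\rho_0$ there corresponds a sparsity
\[
p_X=(1+o_{\rho\to\infty}(1))\left(\frac{\mu_{2m}}{(m-1)(2m-1)!!\,\mu_2^m\,\rho^m}\right)^{1/(m-1)}
\]
such that a copy of $X$ is an optimizer whenever $n\ge N$ and $|p/p_X-1|\le c/N$. In this range every optimizer has exactly $N$ nonzero columns, all of the same length. Their squared cosines equal $\theta$ in the ETF case, and lie in $\{0,\theta\}$ in the Kerdock case.
\end{theorem}

Theorem \ref{thm:etf} does not assume \eqref{M}. Its sparsities lie far above $d^{-m}$, in the range where the bounds of \citet{BW} do not match. Theorem \ref{thm:sparse} is proved in Section \ref{sec:sparse}, and the other two in Section \ref{sec:uniform}.

\begin{remark}[Notation]
The nonzero columns of $W$ are written $w_j=\sqrt{a_j}\,u_j$ with $|u_j|=1$, and $t_{ij}=\inn{u_i,u_j}$. Sums over columns omit the zero ones. Integrals $du$ are over the uniform probability measure on the sphere. The constants $c,C$ and those implied by $\les$ and $O(\cdot)$ depend on $d,m,\mu$ in Section \ref{sec:sparse}, and only on $m,\mu$ in Section \ref{sec:uniform}.

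The cumulants of $x_i$ are $\kappa_k$. The odd ones vanish, and $\kappa_{2k}/p$ is a polynomial in $p$ with constant term $\mu_{2k}$. In all our results $p$ is small enough that $\kappa_2,\kappa_4,\dots,\kappa_{2m}>0$. For $s=(s_1,\dots,s_m)$ let
\begin{equation}\label{eq:Mj}
M_0=1,\qquad M_j(s)=\sum_\pi\prod_{S\in\pi}\kappa_{|S|}\,s_{|S|/2},
\end{equation}
where $\pi$ runs over the partitions of $\{1,\dots,2j\}$ into blocks of even size.

We expand even polynomials as $f=\sum_j\hat f_jG_j$ in the Gegenbauer polynomials of $S^{d-1}$, normalized by $G_j(1)=1$. We use the following standard facts \citep{DGS}. Each matrix $(G_j(t_{il}))_{i,l}$ is positive semidefinite, $\hat f_0=\int f(\inn{u,v})\,du$ for unit $v$, and the powers $t^{2k}$ have nonnegative coefficients. Since $G_4$ is a positive multiple of $t^4-\frac6{d+4}t^2+\text{const}$, the nonconstant coefficients of $t^4-\beta t^2$ are nonnegative when $\beta\le6/(d+4)$.
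\end{remark}

\section{Upper bounds for very sparse inputs}\label{sec:sparse}

\subsection{The second-order loss}

Give the forms of degree $2k$ on $\R^d$ the Frobenius inner product $[\cdot,\cdot]$ of symmetric tensors. It is rotation invariant, and $[\inn{v,\cdot}^{2k},g]=g(v)$. The form $I(v)=|v|^{2m}$ equals $D\int\inn{u,v}^{2m}du$, so $[I,g]=D\int g\,du$. By Carath\'eodory's theorem, this identity also yields a weighted design with at most $\binom{d+2m-1}{2m}$ vectors.

Fix a weighted design $W^*$ with $N$ nonzero columns: the one just found for parts 1 and 3, and $X$ for part 2. We optimize the scale separately, so we normalize every nonzero $W$, including $W^*$, by
\[
\sum_j\omega_j=N,\qquad \omega_j:=a_j^m .
\]
Put $T_k=\sum_j\inn{w_j,\cdot}^{2k}$ and $\sigma_k=\sum_ja_j^k$. Then $a_j\le N^{1/m}$, $\|T_k\|\le\sigma_k$, and $\sigma_k\ge1$ for $k\le m$. Since $[T_m,I]=N$, we can write
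\begin{equation}\label{eq:delta}
T_m=\tfrac ND I+H,\qquad [H,I]=0,\qquad \sum_{i,j}\inn{w_i,w_j}^{2m}=[T_m,T_m]=\tfrac{N^2}D(1+\delta^2),
\end{equation}
where $\delta=\sqrt D\,\|H\|/N\le\sqrt D$. Weighted designs are the case $\delta=0$.

An even polynomial $g$ of degree at most $2m$ agrees on the sphere with a form of degree $2m$, so $\sum_j\omega_jg(u_j)=N\int g\,du+O(\delta\max|g|)$. For a fixed even polynomial $K$ of degree at most $2m$ and a unit vector $u$, this gives
\begin{equation}\label{eq:near}
\sum_l\omega_lK(\inn{u,u_l})=N\hat K_0+O(\delta),\qquad
\sum_{j,l}\omega_j\omega_lK(t_{jl})=N^2\hat K_0+O(\delta^2).
\end{equation}
For the second estimate, take $g$ to be the error term in the first, which has mean zero in $u$.

Let $T=(T_1,\dots,T_{m-1})$. By Lemma \ref{lem:moments},
\begin{align*}
\E\inn{x,(W^TWx)^{\odot m}}&=\sum_{j=0}^h\binom m{2j}\kappa_{m+1-2j}\big[T_{m-j},\,|\cdot|^{2m-4j}M_j(T,T_m)\big]=:\kappa_{m+1}N(1+p\,\sn),\\
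\E\|(W^TWx)^{\odot m}\|_2^2&=[T_m,M_m(T,T_m)]=:\kappa_{2m}\tfrac{N^2}D(1+\delta^2+p\,\sd).
\end{align*}
Here $\sn$ and $\sd$ collect the terms with at least two cumulants. They are rotation-invariant polynomials in $(T,H)$, nonnegative at every $W$, with coefficients that are smooth in $p$ near $0$. Optimizing the scale gives
\[
\max_{\tau>0}\LL(\tau W)=D\,\frac{\kappa_{m+1}^2}{\kappa_{2m}}\,e^{-\Lambda(W)},\qquad
\Lambda:=\log(1+\delta^2+p\,\sd)-2\log(1+p\,\sn).
\]
Our task is to minimize $\Lambda$.

Let $\mathcal G(T)$ be the value of $\sd-2\sn$ at $p=0$ and $H=0$. The terms with exactly two cumulants give
\begin{equation}\label{eq:G}
\mathcal G=\sum_{k=1}^h\sum_{j,l}a_j^{m-k}a_l^k\,K_k(t_{jl}),\qquad
K_k(t)=\frac{\mu_{2k}}N\big(A_k\psi_k(t)-B_kt^{2k}\big),
\end{equation}
where $\psi_k(\inn{v,v'})=D\int\inn{u,v}^{2m-2k}\inn{u,v'}^{2k}du$ for unit $v,v'$. Equivalently, $\psi_k(t)=\E[g_1^{2m-2k}g_2^{2k}]/(2m-1)!!$ for standard Gaussians of correlation $t$. By Wick's formula, $\psi_k$ is a convex combination of $1,t^2,\dots,t^{2k}$ with positive weights, so $\psi_k(t)\ge\max(t^{2k},\psi_k(0))$ on $[-1,1]$. Hence \eqref{M} implies $K_k\ge0$ and $K_k(0)>0$, and the strict form of \eqref{M} implies $K_k\gtr1$.

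\begin{lemma}\label{lem:apriori}
Let $np\le c$. Then $\sn\les n$ for every $W$. If $\Lambda(W)\le\Lambda(W^*)$, then $\delta^2\les np$. If in addition \eqref{M} is strict, then $\sigma_1\les1$.
\end{lemma}
\begin{proof}
Let $\Sigma=\sum_{k=1}^h\sigma_k\sigma_{m-k}$. Chebyshev's sum inequality gives $\sigma_k\sigma_l\le n\sigma_{k+l}$, so $\Sigma\les n$. A term of $\sn$ or $\sd$ with $r\ge2$ cumulants is $O(p^{r-2}\sigma_{k_1}\cdots\sigma_{k_r})$ with $\sum k_i=m$, and is therefore $O((np)^{r-2}\Sigma)$. Thus $\sn,\sd,|\mathcal G|\les\Sigma$, and
\[
\Lambda=\log(1+\delta^2)+p\,\mathcal G+O\big(p\Sigma(\delta+np)\big).
\]
Now suppose that $\Lambda(W)\le\Lambda(W^*)$, which is $O(p)$. The display gives first $\delta^2\les np$, and then $\mathcal G\le C+C\sqrt{np}\,\Sigma$. In the strict case $\mathcal G\gtr\Sigma$, so $\sigma_1\le\Sigma\les1$ once $c$ is small.
\end{proof}

Under strict \eqref{M}, the lemma confines $(T,H)$ to a fixed ball for every optimizer. If \eqref{M} holds but is not strict, we use $\sigma_1\le nN^{1/m}$ instead, and allow the constants in Section \ref{sec:rigid} to depend on $n$. On this ball, for small $p$,
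\begin{equation}\label{eq:R}
\Lambda=\log(1+\delta^2)+p\,\mathcal G(T)+p\,R(T,H,p),
\end{equation}
where $R$ is smooth, rotation invariant, and satisfies $R(T,0,0)=0$ identically. In particular, \emph{the first and second derivatives of $R$ in $T$ are $O(p+\delta)$.}

\subsection{The number of features}

\begin{proof}[Proof of Theorem \ref{thm:sparse}, part 1]
Let $W$ minimize $\Lambda$. By \eqref{eq:R} and comparison with $W^*$, we have $\Lambda(W)=O(p)$, which gives the value of the maximum.

If $W$ has fewer than $\binom{d+m-1}m$ nonzero columns, some form $g$ of degree $m$ with $\int g^2du=1$ vanishes on all of them. Then $0=\sum_j\omega_jg(u_j)^2=N+O(\delta)$, which is impossible for small $\delta$.

If $W$ has more than $\sum_{k=1}^m\binom{d+2k-1}{2k}$ nonzero columns, there are real numbers $\zeta_j$, not all zero, with $\sum_j\zeta_j\inn{w_j,\cdot}^{2k}=0$ for $1\le k\le m$. Replace $a_j$ by $a_j(1+\tau\zeta_j)^{1/m}$. This leaves $T_m$ unchanged, and for $k<m$ it changes $T_k$ by
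\[
-\tau^2\,\frac{k(m-k)}{2m^2}\sum_j\zeta_j^2\inn{w_j,\cdot}^{2k}+o(\tau^2).
\]
For a unit vector $u$, the derivative of $\mathcal G$ with respect to $T_k$ in the direction $\inn{u,\cdot}^{2k}$ is $\sum_la_l^{m-k}K_{\min(k,m-k)}(\inn{u,u_l})\gtr1$. That of $R$ is $O(p+\delta)$. So $\Lambda$ strictly decreases for small $\tau\neq0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sparse}, part 3]
Now $K_1(1)<0$. Replace one column of $W^*$, of squared length $a$, by $L=n-N+1$ parallel columns of squared length $aL^{-1/3}$. The result is still a weighted design, and it has $\mathcal G=a^3K_1(1)L+O(L^{2/3})$. Hence $-\min\Lambda\gtr np$ when $n$ is large and $p$ is small in terms of $n$. On the other hand, a matrix with $n'$ nonzero columns has $-\Lambda\le2p\,\sn\les n'p$, by Lemma \ref{lem:apriori} with $n'$ in place of $n$. So optimizers have $n'\gtr n$.
\end{proof}

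\subsection{The exceptional configurations}\label{sec:rigid}

The idea is that $\mathcal G$ is bounded below by the entropy of the weights $\omega_j$, and that no design has smaller entropy than $X$. We need both statements in a stable form.

\begin{proof}[Proof of Theorem \ref{thm:sparse}, part 2]
Let $W$ minimize $\Lambda$, so that $\delta$ is small by Lemma \ref{lem:apriori}. Stars denote values at $W^*=X$. Set
\[
V=\sum_ja_j(a_j-1)^2,\qquad Z=\sum_j\omega_j(1-\omega_j).
\]
Let $f$ be the polynomial of Lemma \ref{lem:delsarte}. Its Gegenbauer terms of degree above $2m$ contribute a nonpositive amount to the double sum below, and \eqref{eq:near} applies to the others. Therefore
\begin{equation}\label{eq:Z}
\sum_j\omega_j^2\le\sum_{j,l}\omega_j\omega_lf(t_{jl})\le N+O(\delta^2),\qquad\text{so that}\qquad Z\ge|Z|-C\delta^2 .
\end{equation}

\emph{The main term.} We claim that, for some constant $c_0>0$,
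\begin{equation}\label{eq:Gstab}
\mathcal G-\mathcal G^*\ge c_0(V+|Z|)-C\delta^2 .
\end{equation}
Let $\ell(y)=y-1-\log y\ge0$. Fix $k$, write $K=K_k$, and let $\mathcal G_k$ be the $k$-th summand of \eqref{eq:G}. Then $\mathcal G_k^*=N^2\hat K_0$, and $\hat K_0>0$. With $y_{jl}=a_j^{-k}a_l^{k-m}$ we have
\[
a_j^{m-k}a_l^k=\omega_j\omega_l\big(1-k\log a_j-(m-k)\log a_l+\ell(y_{jl})\big).
\]
Sum this against the symmetric matrix $K(t_{jl})$ and use \eqref{eq:near}:
\[
\mathcal G_k-\mathcal G_k^*=-N\hat K_0\sum_j\omega_j\log\omega_j+\sum_{j,l}\omega_j\omega_lK(t_{jl})\,\ell(y_{jl})+O\Big(\delta^2+\delta\sum_j\omega_j|\log\omega_j|\Big).
\]
Since $\omega_j|\log\omega_j|\les a_j^{(m+1)/2}|a_j-1|$, Cauchy--Schwarz bounds the error by $O(\delta^2+\delta\sqrt V)$. For the first term, note that
\[
-\sum_j\omega_j\log\omega_j=Z+\sum_j\omega_j\ell(\omega_j).
\]
The double sum is nonnegative. For $k=1$ we have $y_{jl}\ge N^{-1/m}a_l^{1-m}$, so there is a constant $a_0\in(0,1)$ such that $\ell(y_{jl})\gtr a_l^{1-m}$ whenever $a_l\le a_0$. By \eqref{eq:near}, the double sum for $k=1$ is then $\gtr\sum_{a_l\le a_0}a_l$. For $a_j>a_0$ we have $\omega_j\ell(\omega_j)\gtr a_j(a_j-1)^2$. These two contributions together are $\gtr V$. Now \eqref{eq:Z}, and the AM--GM inequality applied to $\delta\sqrt V$, give \eqref{eq:Gstab}.

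\emph{The remainder.} By \eqref{eq:near}, $T_k^*$ is a multiple of $|v|^{2k}$, and $\sum_j\omega_j\inn{u_j,\cdot}^{2k}=T_k^*+O(\delta)$. Hence
\[
\|T-T^*\|\les\delta+\sum_ja_j|a_j-1|\le\delta+\sqrt{\sigma_1V}\les\delta+\sqrt V.
\]
The point $(T^*,0)$ is fixed by all rotations. The differential of $R(\cdot,\cdot,p)$ there is thus an invariant linear functional, so it sees only the spherical mean of each form. The mean of $H$ is zero, and that of $T_k-T_k^*$ is proportional to
\[
\sigma_k-N=\tfrac{m-k}mZ+\sum_j\Big(a_j^k-a_j^m-\tfrac{m-k}m\,a_j^m(1-a_j^m)\Big).
\]
The polynomial in brackets vanishes at $0$ and has a double root at $1$, so $|\sigma_k-N|\les V+|Z|$. Taylor's formula and the derivative bounds after \eqref{eq:R} now give, for small $p+\delta$,
\begin{align*}
|R-R^*|&\le C\big(p(V+|Z|)+(p+\delta)\|T-T^*\|^2+\delta\|T-T^*\|+\delta^2\big)\\
&\le\tfrac{c_0}2(V+|Z|)+C'\delta^2 .
\end{align*}

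\emph{Conclusion.} Inserting both estimates into \eqref{eq:R}, we obtain
\[
0\ge\Lambda-\Lambda^*\ge(\tfrac12-Cp)\,\delta^2+\tfrac{c_0}2\,pV .
\]
So $\delta=V=0$. Thus $W$ has exactly $N$ nonzero columns, all of unit length, and they form a weighted design. Equality holds in \eqref{eq:Z}, so $f(t_{jl})=0$ for $j\ne l$ and no two columns are parallel. The $2N$ points $\pm u_j$ therefore form a spherical $(2m+1)$-design.

In each row of Table \ref{tab}, a design of this strength and size is unique up to isometry. This is due to \citet{BS} for $d=8,23,24$ (see also \citealp[Appendix A]{CK}), and to \citet{BD} for $d=4$. For $d=2$, regard the $u_j$ as complex numbers. The first $m$ power sums of the $m+1$ numbers $u_j^2$ vanish, so by Newton's identities these numbers form a regular polygon.
\end{proof}

\section{Upper bounds uniform in $n$}\label{sec:uniform}

\subsection{Higher capacity inequalities}

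We now treat the outputs one at a time. Define the \emph{profile} $s(i)$ of a nonzero column by
\[
s_k(i)=\sum_j\frac{\inn{w_i,w_j}^{2k}}{a_i^{2k}}=\sum_j\Big(\frac{a_j}{a_i}\Big)^kt_{ij}^{2k}\ge1,\qquad1\le k\le m,
\]
and put
\[
P(s)=\sum_{j=0}^h\binom m{2j}\kappa_{m+1-2j}M_j(s),\qquad\Phi(s)=\frac{P(s)^2}{M_m(s)} .
\]
By Lemma \ref{lem:moments},
\begin{equation}\label{eq:rows}
\LL(W)=\sum_i\Big(2a_i^mP(s(i))-a_i^{2m}M_m(s(i))\Big)\le\sum_i\Phi(s(i)),
\end{equation}
with equality if and only if $a_i^m=P(s(i))/M_m(s(i))$ for all $i$.

The number $1/s_1(i)$ is the capacity of \citet{Scherlis}, who prove that capacities sum to at most $d$. That is the case $k=1$, $f=t^2$ of the next lemma, which makes linear programming bounds available for any number of vectors of any lengths.

\begin{lemma}\label{lem:cap}
Let $f$ be an even polynomial with nonnegative Gegenbauer coefficients, $\hat f_0>0$, and $f(t)\le t^{2k}$ on $[-1,1]$. Then every $W$ satisfies
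\[
\sum_i\frac1{s_k(i)-1+f(1)}\le\frac1{\hat f_0}.
\]
Equality forces $f(t_{ij})=t_{ij}^{2k}$ for all $i\ne j$.
\end{lemma}
\begin{proof}
Call the summands $y_i$. They are positive, since $f(1)\ge\hat f_0$. Using $y_i^2(a_j/a_i)^k+y_j^2(a_i/a_j)^k\ge2y_iy_j$, we find
\begin{align*}
\sum_iy_i&=f(1)\sum_iy_i^2+\sum_{i\ne j}y_i^2\Big(\frac{a_j}{a_i}\Big)^kt_{ij}^{2k}
\ge f(1)\sum_iy_i^2+\sum_{i\ne j}y_iy_jt_{ij}^{2k}\\
&\ge\sum_{i,j}y_iy_jf(t_{ij})\ge\hat f_0\Big(\sum_iy_i\Big)^2.\qedhere
\end{align*}
\end{proof}

Both applications follow one plan. All $N$ vectors of $X$ have the same profile $s^*$, so a suitably scaled copy of $X$ has gain $N\Phi(s^*)$. For each $k$ we choose $f_k$ as in Lemma \ref{lem:cap}, equal to $t^{2k}$ at the inner products of distinct vectors of $X$, and such that $\sum_{v\in X}f_k(\inn{u,v})=N(\hat f_k)_0$ for $u\in X$. We then change variables to
\[
z_k=\frac{s_k-1+f_k(1)}{q_k},\qquad q_k:=s_k^*-1+f_k(1)=N(\hat f_k)_0 .
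\]
The profile $s^*$ becomes $z=(1,\dots,1)$, and the lemma says that every $W$ satisfies
\begin{equation}\label{eq:budget}
\sum_i\frac1{z_k(i)}\le N,\qquad1\le k\le m .
\end{equation}
With $F=\Phi/\Phi(s^*)$, it remains to deduce $\sum_iF(s(i))\le N$ from \eqref{eq:budget}.

\subsection{An explicit interval for $E_8$}

\begin{proof}[Proof of Theorem \ref{thm:e8}]
Each of the $120$ root lines makes an angle of $60^\circ$ with $56$ others and is orthogonal to the rest. So $s^*=(15,\frac92,\frac{15}8)$. For a parameter $\vartheta\in[0,1]$, take
\[
f_1=t^2,\qquad f_2=t^4,\qquad f_3=t^6-\vartheta t^2(t^2-\tfrac14)^2=(1-\vartheta)t^6+\tfrac\vartheta2(t^4-\tfrac18t^2).
\]
These meet the requirements above, because the roots form a $7$-design. Note that $1-f_3(1)=\frac{9}{16}\vartheta=\frac{3}{10}\vartheta s_3^*$.

The cumulants are $\kappa_2=p$, $\kappa_4=3p(1-p)$ and $\kappa_6=15p(1-p)(1-2p)$. Hence
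\[
P=3p(1-p+ps_1),\qquad M_3=15p\big((1-p)(1-2p)s_3+3p(1-p)s_1s_2+p^2s_1^3\big),
\]
and $120\,\Phi(s^*)$ is the value stated in the theorem. Set
\begin{equation}\label{eq:params}
S=1+105p+1694p^2,\quad\beta=\frac{108p(1-p)}S,\quad\chi=\frac{1800p^2}S,\quad\eta=\frac{15p}{1+14p},\quad\alpha=\beta-2(\eta-\chi).
\end{equation}
By Lemma \ref{lem:numbers} we can choose $\vartheta$ so that $\frac3{10}\vartheta(1-\beta-\chi)=\alpha$. With $\gamma=1-\alpha-\beta-\chi>0$, we then have
\[
F=\frac{(1+\eta(z_1-1))^2}{Q},\qquad Q=\gamma z_3+\beta z_1z_2+(\alpha+\chi z_1^3).
\]
We claim that for all positive $z$,
\begin{equation}\label{eq:e8point}
F\le\Gamma:=\frac\gamma{z_3}+\frac\beta{z_2}+\frac{\alpha+\chi}{z_1},
\end{equation}
with equality only at $z=(1,1,1)$. Put $r=\sqrt{z_1}$. By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
\sqrt{Q\Gamma}\ge\gamma+\beta r+\sqrt{(\alpha+\chi)(\alpha r^{-2}+\chi r^4)} .
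\end{equation}
We use the inequalities of Lemma \ref{lem:numbers} in two cases. If $r\le2$, we bound the last square root below by $\alpha/r+\chi r^2$, and get
\[
\sqrt{Q\Gamma}-1-\eta(r^2-1)\ge(r-1)^2\big(\alpha/r-(\eta-\chi)\big),
\]
which is positive unless $r=1$. If $r>2$, that square root is at least $\eta r^2$, while $\gamma+\beta r>\gamma+2\beta=1+2\eta-3\chi>1-\eta$. Finally, at $r=1$ equality in \eqref{eq:cs} requires $z_2=z_3=1$. This proves the claim.

The coefficients of $\Gamma$ sum to one, so \eqref{eq:rows}, \eqref{eq:budget} and \eqref{eq:e8point} give $\LL(W)\le120\,\Phi(s^*)$. In case of equality there are $120$ nonzero columns, all with profile $s^*$ and hence of equal length. Since $s_3^*=120/D$, they form a weighted design by \eqref{eq:delta}. The last step of Section \ref{sec:rigid} identifies them with $E_8$.
\end{proof}

\subsection{Equiangular and Kerdock frames}

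\begin{proof}[Proof of Theorem \ref{thm:etf}]
All limits are taken as $\rho\to\infty$, uniformly over $X$. For both kinds of frame, $s_k^*=1+(\rho-1)\theta^{k-1}$. Also $\theta\le1/d\le1/\rho$, where for ETFs we use Gerzon's bound $N\le d(d+1)/2$ \citep{LS}. Take $f_1=t^2$, and for $k\ge2$,
\[
f_k(t)=\begin{cases}k\theta^{k-1}t^2-(k-1)\theta^k&\text{for an ETF},\\
(k-1)\theta^{k-2}t^4-(k-2)\theta^{k-1}t^2&\text{for a Kerdock frame}.\end{cases}
\]
By convexity $f_k\le t^{2k}$. Equality holds at $t^2=\theta$, and in the Kerdock case also at $t=0$. For $k=m$ it holds nowhere else. The nonconstant Gegenbauer coefficients are nonnegative. The row-sum requirement follows from $s_1^*=N/d$ and, in the Kerdock case, from $s_2^*=\frac32=3N/(d(d+2))$. We have
\[
q_1=\rho,\qquad0<q_k\le2\quad(k\ge2),\qquad q_m\to0,\qquad s_m^*\to1 .
\]
In particular $(\hat f_k)_0>0$, and \eqref{eq:budget} applies.

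\emph{The choice of $p$.} Put $\epsilon=p\rho$ and $\lambda=(2m-1)!!\,\mu_2^m\epsilon^m/(p\mu_{2m})$, and restrict $p$ so that $\lambda\in[\frac1{2m},1]$. Then $p\asymp\epsilon^m$, $\rho\asymp\epsilon^{1-m}$ and $\epsilon\to0$.

Call a column \emph{near} if $\frac12\le z_1\le2$ and $s_m\le2$, and \emph{far} otherwise. For a near column, H\"older's inequality gives $s_k\le s_1^{(m-k)/(m-1)}s_m^{(k-1)/(m-1)}\les\epsilon^{k-m}$. We use the coordinates $z_1$ and $v_k=\epsilon^{m-k}s_k$ for $k\ge2$. In them, $s^*$ and all near profiles lie in a fixed box
\[
\mathcal B=[\tfrac12,2]\times[0,C]^{m-2}\times[1,2],
\]
and $s^*$ tends to $(1,0,\dots,0,1)$.

We have $\kappa_2s_1=\mu_2\epsilon z_1$ and $\kappa_{2k}s_k=(\kappa_{2k}/\epsilon^m)\,\epsilon^kv_k$. So by \eqref{eq:Mj}, $M_j/\epsilon^j$ is a polynomial in these coordinates whose coefficients converge to positive limits, uniformly in $\lambda$. In particular $P/p\to\mu_{m+1}$ coefficientwise. It follows that $F\to(1+\lambda)/Q_\lambda$ in $C^2(\mathcal B)$, where
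\[
Q_\lambda=\lim\frac{M_m}{p\mu_{2m}},\qquad Q_\lambda(z_1,0,\dots,0,v_m)=v_m+\lambda z_1^m .
\]
The polynomial $Q_\lambda$ has positive coefficients and contains the monomials $z_1^m$ and $v_kz_1^{m-k}$. So for large $\rho$, every first partial derivative of $F$ on $\mathcal B$ lies between two negative constants.

Let $\gamma_k=-\partial F/\partial z_k$ at $s^*$, and $\gamma_0=1-\sum_{k\ge1}\gamma_k$. Then
\[
\gamma_1\to\frac{m\lambda}{1+\lambda},\qquad0<\gamma_k\asymp\epsilon^{m-k}q_k\to0\quad(k\ge2).
\]
By continuity, $\gamma_0$ vanishes at some $p=p_X$ with $\lambda=\frac1{m-1}+o(1)$. This is the asymptotic formula in the theorem.

Moreover $\gamma_k=q_k\partial_{s_k}M_m/M_m-2q_k\partial_{s_k}P/P$, and both terms are $O(1)$. Their numerators and denominators are polynomials of bounded degree in the cumulants, with nonnegative coefficients. Those that are nonzero therefore have bounded logarithmic derivatives in $\log p$. So $|\gamma_0|\les|p/p_X-1|$. From now on $|p/p_X-1|\le c/N$, so that $\lambda\to\frac1{m-1}$ and $\gamma_1\to1$.

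\emph{Near columns.} Put $y_k=\min(z_k,3)-1$ for $k\ge2$. We claim that for some constant $c_1\in(0,\frac12)$,
\begin{equation}\label{eq:nearrow}
F\le\gamma_0+\sum_{k\ge1}\frac{\gamma_k}{z_k}-c_1\Big(\frac1{z_1}-1\Big)^2-c_1\sum_{k\ge2}\gamma_ky_k^2 .
\end{equation}
Lowering each $z_k$, $k\ge2$, to $1+y_k$ keeps the point in $\mathcal B$ and can only increase $F$. After this step $|v_k-v_k^*|\asymp\gamma_k|y_k|$. With $\varphi(z_1)=F(z_1,v_2^*,\dots,v_m^*)$ and $Y=\sum_{k\ge2}\gamma_k|y_k|$, Taylor's formula gives
\[
F\le\varphi(z_1)-\sum_{k\ge2}\gamma_ky_k+CY(|z_1-1|+Y).
\]
The function $1+\gamma_1(1/z-1)-\varphi(z)$ vanishes together with its derivative at $z=1$. It converges in $C^2[\frac12,2]$ to
\[
\frac1z-\frac m{m-1+z^m}=\frac{z^m-mz+m-1}{z(m-1+z^m)}\gtr(z-1)^2,
\]
so it is itself $\gtr(z-1)^2$ for large $\rho$. Next, $-y_k\le1/z_k-1-y_k^2/4$, as one checks separately for $z_k\le3$ and $z_k>3$. Finally, $Y^2\le o(1)\sum_{k\ge2}\gamma_ky_k^2$ by Cauchy--Schwarz, so the error term is absorbed by the two negative quadratic terms. This proves \eqref{eq:nearrow}.

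\emph{Far columns.} After decreasing $c_1$, we claim that
\begin{equation}\label{eq:farrow}
F\le(\gamma_1-c_1)/z_1 .
\end{equation}
Keeping only the one-block partition and the pairings in \eqref{eq:Mj}, we get
\[
\Xi:=\frac{M_m(s)}{M_m(s^*)}\ge(1-o(1))\,\frac{(m-1)s_m+z_1^m}m .
\]
In particular $\Xi\gtr\max(1,z_1^m)$. The $M_j(s)$ are the even moments of a random variable, so $M_j\le M_m^{j/m}\les(p\,\Xi)^{j/m}$. Hence $P(s)/P(s^*)\le1+o(1)\,\Xi^{h/m}$. As $\frac hm-\frac12=-\frac1{2m}$, we obtain, uniformly in the profile,
\[
\sqrt{z_1F}\le\sqrt{z_1/\Xi}+o(1)\le\Big(\frac{mz_1}{(m-1)s_m+z_1^m}\Big)^{1/2}+o(1).
\]
For a far column the last fraction is at most a constant smaller than one. Since $\gamma_1\to1$, this proves \eqref{eq:farrow}.

\emph{Summation.} Let $N'$ be the number of near columns, and set
\[
e=N-\sum_{\rm near}\frac1{z_1},\qquad S_1=\sum_{\rm near}\Big(\frac1{z_1}-1\Big)^2,\qquad S_2=\sum_{\rm near}\sum_{k\ge2}\gamma_ky_k^2 .
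\]
By \eqref{eq:budget}, $e\ge\sum_{\rm far}1/z_1\ge0$ and $N'\le2N$. Summing \eqref{eq:nearrow} and \eqref{eq:farrow}, and using \eqref{eq:budget} for $k\ge2$, gives
\[
\sum_iF(s(i))\le N+\gamma_0(N'-N)-c_1(e+S_1+S_2).
\]
The integer $J=|N-N'|$ satisfies $J\le e+\sqrt{2NS_1}$. So either $e\ge J/2$ or $S_1\ge J^2/(8N)$, and in both cases $e+S_1\ge J/(8N)$. Choose $c$ so that $|\gamma_0|\le c_1/(16N)$. Then
\[
\sum_iF(s(i))\le N-\tfrac{c_1}2(e+S_1+S_2).
\]
By \eqref{eq:rows}, $\max\LL=N\Phi(s^*)$, and a copy of $X$ is an optimizer.

Every optimizer has $e=S_1=S_2=0$. It therefore has no far columns and exactly $N$ near ones, all with profile $s^*$. Their lengths agree by the equality case of \eqref{eq:rows}. Equality also holds in Lemma \ref{lem:cap} for $f_m$, which gives the stated cosines.
\end{proof}

\section{Open problems and future directions}

\begin{enumerate}
\item Theorem \ref{thm:sparse} needs $np$ to be small, and Theorem \ref{thm:e8} needs $p$ to stay away from zero. For Gaussian features, is $E_8$ optimal for all $n\ge120$ and all $p\le1/300$? In Section \ref{sec:sparse}, the restriction on $n$ enters only through Lemma \ref{lem:apriori}.
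\item Outside Table \ref{tab}, which weighted designs minimize \eqref{eq:G}? Do very sparse optimizers use only $O(d^m)$ features?
\item Our proof of Theorem \ref{thm:etf} gives no explicit $\rho_0$. Which frames of small redundancy, such as the $28$ equiangular lines in $\R^7$, are optimal at some sparsity?
\item We have said nothing about training. Theorem \ref{thm:e8} provides a small instance with a known optimum, on which one can test whether gradient descent finds it.
\end{enumerate}

\appendix
\section{Auxiliary lemmas}

\begin{lemma}\label{lem:moments}
Let $Y=\sum_jr_jx_j$ and $s_k=\sum_jr_j^{2k}$. Then
\[
\E Y^{2j}=M_j(s),\qquad\E[x_iY^m]=\sum_{j=0}^h\binom m{2j}\kappa_{m+1-2j}\,r_i^{m-2j}M_j(s).
\]
\end{lemma}
\begin{proof}
By independence, the cumulant of $Y$ of order $2k$ is $\kappa_{2k}s_k$, and the joint cumulant of $x_i$ with $l$ copies of $Y$ is $\kappa_{l+1}r_i^l$. Cumulants of odd order vanish. Both identities now follow from the moment--cumulant formula. In the second, $2j$ counts the copies of $Y$ outside the block that contains $x_i$.
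\end{proof}

The next lemma gives the certificates behind the known minimality of the designs in Table \ref{tab}, which is due to \citet{DGS} and, for the $600$-cell, to \citet{Andreev}.

\begin{lemma}\label{lem:delsarte}
For each row of Table \ref{tab} there is an even polynomial $f$, nonnegative on $[-1,1]$, with $f(1)=1$, $\hat f_0=1/N$, and $\hat f_j\le0$ for all $j>2m$.
\end{lemma}
\begin{proof}
Except for the $600$-cell, $N=\binom{d+m-1}m$ is the dimension of the space of forms of degree $m$. The reproducing kernel of this space in $L^2(du)$ is $\mathcal K(\inn{u,v})$ for an odd polynomial $\mathcal K$ of degree $m$, and $\int\mathcal K(\inn{u,v})^2du=\mathcal K(1)=N$. Take $f=\mathcal K^2/N^2$.

For $d=4$ we have $G_j=U_j/(j+1)$, where the $U_j$ are the Chebyshev polynomials of the second kind. They satisfy $U_iU_j=U_{|i-j|}+U_{|i-j|+2}+\dots+U_{i+j}$. Thus $g:=U_1U_2U_4=U_1+2U_3+2U_5+U_7$, and
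\[
g^2=10+26U_2+33U_4+31U_6+23U_8+13U_{10}+5U_{12}+U_{14}.
\]
Multiplying by $24-20t^2=19-5U_2$, which is positive on $[-1,1]$, gives
\[
60+149U_2+177U_4+154U_6+102U_8+42U_{10}-11U_{14}-5U_{16}.
\]
This polynomial equals $3600$ at $t=1$. Divide it by $3600$.
\end{proof}

\begin{lemma}\label{lem:laws}
The Gaussian, uniform and Rademacher laws satisfy \eqref{M} strictly for every odd $m\ge3$. Every symmetric log-concave law satisfies \eqref{M} for $m=3$.
\end{lemma}
\begin{proof}
With $r_j=\mu_{2j}/(2j-1)!!$, we have
\[
(2k-1)!!\,A_k=\binom mk\frac{r_{m-k}}{r_m},\qquad(2k-1)!!\,B_k=2\binom hk\frac{r_{h+1-k}}{r_{h+1}} .
\]
Since $\binom mk>2\binom hk$, it suffices that the sequence $(r_j)$ be log-concave. Up to rescaling the law, $r_j$ equals $1$, $1/(2j+1)!!$ and $1/(2j-1)!!$ in the three cases, and these are log-concave. For a symmetric log-concave law, the sequence $\E|\xi|^k/k!$ is log-concave \citep{KPB}. Hence $\mu_2\mu_6\le\frac{2!\,6!}{(4!)^2}\mu_4^2=\frac52\mu_4^2$.
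\end{proof}

\begin{lemma}\label{lem:numbers}
For $1/400\le p\le1/300$, the quantities in \eqref{eq:params} satisfy
\[
0<2(\eta-\chi)<\alpha<\tfrac3{10}(1-\beta-\chi),\qquad(\alpha+\chi)\chi>\eta^2 .
\]
\end{lemma}
\begin{proof}
The derivative of $\beta$ has the sign of $1-2p-1799p^2$, which is positive. The ratios
\[
\frac\eta\beta=\frac5{36}\cdot\frac{1+105p+1694p^2}{1+13p-14p^2},\qquad\frac\chi\beta=\frac{50p}{3(1-p)}
\]
are also increasing. Evaluating at the endpoints gives
\[
0.2115<\beta<0.2622,\qquad0.1712<\eta/\beta<0.1823,\qquad0.0417<\chi/\beta<0.0558 .
\]
Hence $0.7188<\alpha/\beta<0.7692$, which yields the first two inequalities. Next, $\alpha<0.202$, while $\frac3{10}(1-\beta-\chi)>0.216$. Finally,
\[
\frac{\eta^2}\chi=\frac S{8(1+14p)^2}<\frac{1.369}{8\cdot1.035^2}<0.16<0.2115\cdot0.7605<\alpha+\chi .\qedhere
\]
\end{proof}

\end{document}
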